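\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\logit}{logit}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Which Market Survives Entry? Generic Instability of Convex Prediction Markets with Three or More Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a binary event, competition among liquidity providers has a resting point: Glosten's limit order book breaks even and admits no profitable entrant.
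We show that with three or more outcomes there is generically no such convex market.
In the model, risk-neutral makers commit to quotes and one trader splits her order among them.
She has exponential utility, and her log-odds exaggerate those of the true posterior by a fixed factor.
Incumbents may offer any convex set of trades, which covers order books on arbitrary bundles, cost-function market makers, and their hybrids.
An entrant may open any smooth cost-function pool.
For every $n\ge3$ and every exaggeration factor, the trader populations for which every break-even market can be profitably entered form an open and dense set in the Wasserstein topology.
Four added types of arbitrarily small mass move any compactly supported population into this set.
When exaggeration is large, the set contains a population of three equally likely types.
The failure persists under small subsidies and small posting costs.
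Randomized quotes, unobserved by the entrant, restore stability in expectation for every population.
For unstable populations with full support they can do so only by adding noise to the closing price.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction market can be run as a central limit order book (CLOB), as a cost-function automated market maker (AMM) such as the logarithmic market scoring rule (LMSR) of \citet{hanson}, or as both.
When anyone can open a venue on the same event, the designer does not have the last word.
A design lasts only if it covers its losses to informed traders and leaves no profit for a newcomer.

For two outcomes the surviving design is known.
\citet{glosten} asked whether the open limit order book is inevitable.
He showed that, under adverse selection, a book pricing each unit at its expected value conditional on execution breaks even and deters entry.
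\citet{ams21} extended this to general preferences over a single good.

With more outcomes a book is no longer the obvious candidate.
\citet{zan} study a CLOB and an LMSR competing on one event.
For three outcomes they characterize the symmetric quotes that withstand entry by other books, and they argue on axiomatic grounds that only a cost-function maker can sell a coherent probability.
This suggests a multi-outcome version of Glosten's theorem, in which a cost function or a hybrid takes the place of the book.
It leaves three questions.
First, \emph{is there any market on $n\ge3$ outcomes that pays for itself and withstands entry?}
Second, \emph{if existence can fail, is the failure exceptional?}
Third, \emph{what can take the place of a stable market?}

\paragraph{Contributions.}
We answer these questions for a one-shot market with risk-neutral makers and a trader with exponential utility who overreacts to her information (Assumption~\ref{ass:traders}).
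Incumbents may offer any convex set of trades, and entrants are smooth cost-function makers.
With two outcomes, every population of such traders has an entry-stable market (Proposition~\ref{prop:binary}).

First, with three outcomes there may be none.
When overreaction is strong, three equally likely types rule out all books, convex cost functions and hybrids at once, whatever unused quotes they post as deterrents (Proposition~\ref{prop:three}).

Second, the failure is generic.
Our main result, Theorem~\ref{thm:main}, holds for every $n\ge3$ and every degree of overreaction.
The populations that admit an entry-stable market form a closed and nowhere dense set in the Wasserstein topology.
Any compactly supported population can be made unstable by adding four types of arbitrarily small mass.

Third, a random market that breaks even on average and deters entrants who do not see its realization always exists (Theorem~\ref{thm:random}).
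If an unstable population has full support, every such market has a closing price that is random even given the trader's type, for a positive mass of types.

\S\ref{sec:model} gives the model, \S\ref{sec:binary} recovers the binary benchmark, and \S\ref{sec:multi} treats three or more outcomes.
Proofs are collected in the appendix.

\subsection{Three Traders and a Tied Sale}
\label{sec:example}

The obstruction can be seen with three types, $g$, $b$ and $\ell$.
In the population of Proposition~\ref{prop:three}, the threat of very small entrants forces the following arrangement.
Type $g$ buys a bundle $c$.
Type $b$ buys $c$ and a second bundle on top of it.
As in Glosten's book, $c$ is priced to break even on its two buyers: the makers gain on $g$ what they lose on $b$.

In one dimension the second bundle would be more of the same asset at a higher price, and it could rest on the book as a separate order.
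Here it points in another direction.
Offered alone, it would attract type $\ell$, on whom it loses money.
The market therefore sells it only together with $c$.

Now let an entrant offer $c$ at a slightly better price.
Type $g$ moves her whole purchase.
Type $b$ moves only part of hers, because buying $c$ from the incumbents is what gives her access to the second bundle.
The entrant gets a better mix of customers than the one on which $c$ breaks even, and so makes a profit.
The tie that stops small entrants lets a larger one in.

\section{Background and Related Work}
\label{sec:related}

We draw on three strands of work.
For each we name the closest result and what is taken from it.

\paragraph{Entry under Adverse Selection.}
With exclusive contracts, cream-skimming can destroy equilibrium even in one dimension \citep{rs}.
When a customer can combine several sellers' offers, the layered allocation of \citet{jaynes}, \citet{hellwig} and \citet{glosten} resists it.
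The closest antecedent is \citet{ams21}.
For one good and ordered types, they characterize the unique budget-balanced allocation implemented by an entry-proof convex tariff.
We adopt their solution concept, with passive incumbents and an aggregate budget constraint.
The step from ``no small entrant profits'' to ``each layer breaks even'' also follows their reasoning.

Nash equilibrium among finitely many dealers is a different requirement.
It exists under distributional conditions \citep{bmr,hms} and often fails with discrete types \citep{ams14,ams19}, although an entry-proof tariff exists in those discrete models.
All of these papers concern one risky asset.
We keep nonexclusive trade and monotone adverse selection, and change the dimension.
To our knowledge, the resulting loss of every entry-proof tariff has not been shown before.

\paragraph{Cost-Function Makers and Books.}
We use the convex duality of \citet{acv} and the fact that the conjugates of makers operating in parallel add \citep{bflp}.
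\citet{cotton} relates this aggregation to a consolidated order book.
These papers take each maker's liquidity as given.
\citet{cfp} let a monopolist choose it, and find that bundling can be optimal with several goods.
\citet{zan} make liquidity competitive, with the LMSR as the AMM and two-sided books as entrants.
Our traders differ from theirs and our entrants may quote bundles, so our theorem does not contradict their characterization.

Our test against small entrants asks that the closing price beat every constant forecast under every smooth proper scoring rule.
This is a population version of U-calibration \citep{klst}, where two outcomes are also special.
The flow multipliers used for Proposition~\ref{prop:three} are a standard device in multidimensional screening \citep{cdw}.

\paragraph{Random Quotes.}
Mixed strategies restore existence in the exclusive insurance model \citep{dm}, and \citet{bg} study randomized limit orders in a single asset.
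Our construction of a random market uses Poisson entry, in the manner of \citet{myerson}.
Its role is to show what stability costs once Theorem~\ref{thm:main} has removed the deterministic alternatives.

\section{Market and Information Structure}
\label{sec:model}

An event has $n\ge2$ outcomes.
Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $H=\{\theta\in\R^n:\theta\cdot\one=0\}$.
Write
$$
h(z)=\log\sum_i e^{z_i},\qquad \sigma=\nabla h,\qquad \Omega(q)=\sum_i q_i\log q_i .
$$
The softmax map $\sigma$ is strictly monotone:
\begin{equation}
\label{eq:mono}
\big(\sigma(y)-\sigma(z)\big)\cdot(y-z)>0\qquad\text{unless } y-z\in\R\one .
\end{equation}
A \emph{trade} is a vector $\xi\in\R^n$ giving the trader's payoff in each outcome, net of what she pays.
Two trades agree \emph{up to cash} if they differ by a multiple of $\one$.

\subsection{Timing}

\noindent\emph{$t=0$: quoting.} The incumbents commit to their offers. An entrant may then add its own.

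\smallskip
\noindent\emph{$t=1$: trade.} One trader learns her type and combines the offers of all venues as she likes.

\smallskip
\noindent\emph{$t=2$: settlement.} The outcome is realized and all trades pay.

\subsection{Participants and Information}

\paragraph{Traders.}
A trader's type is $\theta\in H$.
A \emph{population} is a probability law $P$ on $H$ with finite first moment.
Populations carry the Wasserstein-$1$ topology.
We write $P+m\delta_\theta$ for the population obtained by adding mass $m$ at $\theta$ and renormalizing.
The following assumption is maintained throughout.

\begin{assumption}[Informed traders who overreact]
\label{ass:traders}
Fix $a\in(0,1)$.
Type $\theta$ has belief $\sigma(\theta)$ and utility $-e^{-w}$ for wealth $w$, so her certainty equivalent for a trade $\xi$ is $h(\theta)-h(\theta-\xi)$.
The true law of the outcome given $\theta$ is $\mu(\theta)=\sigma(a\theta)$.
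Makers are risk neutral and know $P$ and $a$.
\end{assumption}

A fraction $a$ of the trader's log-odds is information.
The rest is behavioral demand, which finances the makers much as tail demand does in \citet{zan}.
The same preferences arise for a rational hedger with belief $\mu(\theta)$ and endowment $-(1-a)\theta$.
Up to cash, the efficient trade is $(1-a)\theta$.

\paragraph{Markets.}
A \emph{market} is a lower semicontinuous convex function $G:\Delta\to[0,\infty]$ that is finite somewhere.
It \emph{offers} the trades $\xi$ with $q\cdot\xi\le G(q)$ for all $q\in\Delta$.
An offered trade is \emph{tight at $q$} if $q\cdot\xi=G(q)$.
By support-function duality, this describes every closed convex proper subset of $\R^n$ that contains $0$ and allows free disposal.

A divisible limit order with net payoff $c$ is the market $G(q)=(q\cdot c)_+$.
An LMSR with depth $L$ and opening price $q_0$ is $G(q)=L\KL(q\|q_0)$.
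Venues that run side by side add their functions, and proportional fees on purchases preserve convexity.
So the class contains books on any list of bundles, convex cost-function makers, and all combinations of the two.

For $\theta\in\R^n$ define
\begin{equation}
\label{eq:W}
W_G(\theta)=\max_{q\in\Delta}\big\{q\cdot\theta-\Omega(q)-G(q)\big\}.
\end{equation}
The unique maximizer $p_G(\theta)=\nabla W_G(\theta)$ is the \emph{closing price}.
Call $G$ \emph{regular} if it is finite somewhere in $\Delta^\circ$.
An irregular market gives away some claim in unlimited quantity.

\paragraph{Entrants.}
An entrant chooses a market from the class $\U$ of nonnegative convex functions that are continuously differentiable on $\Delta$.
We call these markets \emph{smooth}.
They include limit orders spread over an arbitrarily short price range.
For $u\in\U$ put
$$
\eta_u(q)=\nabla u(q)+\big(u(q)-q\cdot\nabla u(q)\big)\one .
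$$

\begin{lemma}[Execution]
\label{lem:exec}
Let $G$ be regular and $\theta\in\R^n$.

\noindent(i) The closing price lies in $\Delta^\circ$.
It is the unique $q\in\Delta^\circ$ for which $\theta-\log q$ is, up to cash, an offered trade tight at $q$.
That trade,
$$
\xi_G(\theta)=\theta-\log p_G(\theta)-W_G(\theta)\one ,
$$
is the trader's unique optimum.

\noindent(ii) If an entrant adds $u\in\U$, the trader buys $\eta_u(q)$ from it, where $q=p_{G+u}(\theta)$.
This price is the unique solution of $q=p_G\big(\theta-\eta_u(q)\big)$.
\end{lemma}

Smoothness thus removes any need for a tie-breaking rule between incumbents and entrant.
It also strengthens the negative results, since they hold with this restricted class of entrants.
See \S\ref{app:exec} for the proof.

\subsection{Entry Stability}

The expected profits of the incumbents, and of an entrant $u$, are
$$
\Pi(G,P)=-\E\big[\mu(\theta)\cdot\xi_G(\theta)\big],
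\qquad
\Pi(u\mid G,P)=-\E\big[\mu(\theta)\cdot\eta_u(p_{G+u}(\theta))\big].
$$
We set $\Pi(G,P)=-\infty$ when $G$ is irregular.

\begin{definition}[Entry stability]
A market $G$ is \emph{entry-stable} for $P$ if $\Pi(G,P)\ge0$ and $\Pi(u\mid G,P)\le0$ for every $u\in\U$.
The set of such markets is $\St(P)$.
The population is \emph{unstable} if $\St(P)=\emptyset$.
\end{definition}

The definition asks little of incumbents.
They need only break even together, so a book may subsidize a pool.
They need not best-respond to each other, and they may post quotes that no type uses.

We give the set of markets the topology of epi-convergence, and $\U$ the $C^1$ norm.

\begin{lemma}[Limits of nearly stable markets]
\label{lem:limits}
(i) The space of markets is metrizable, and each set $\{G:\min G\le M\}$ is compact.
The maps $W_G(\theta)$ and $p_G(\theta)$ are jointly continuous in $(G,\theta)$.
The regular markets form an open set, on which $\xi_G(\theta)$ is jointly continuous.

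\noindent(ii) $\Pi(u\mid G,P)$ is jointly continuous.
$\Pi(G,P)$ is jointly upper semicontinuous and is at most $\bar\Pi(P)-\min G$, where $\bar\Pi(P)=\E[h(\theta)-\mu(\theta)\cdot\theta]$.

\noindent(iii) Suppose $P_k\to P$, $\delta_k\to0$, $\Pi(G_k,P_k)\ge-\delta_k$ and $\sup_u\Pi(u\mid G_k,P_k)\le\delta_k$.
Then a subsequence of $G_k$ converges to a member of $\St(P)$.
In particular, an open set that contains $\St(P)$ contains $\St(P')$ for all $P'$ near $P$.
\end{lemma}

See \S\ref{app:limits} for the proof.

\section{Binary Market Model}
\label{sec:binary}

With two outcomes the classical theory applies to every population.

\begin{proposition}[Glosten's book]
\label{prop:binary}
If $n=2$, every population has an entry-stable market.
If the population is finite, this market can be taken to be a finite order book in which every order breaks even.
\end{proposition}

This is the result of \citet{glosten} and \citet{ams21} in the present notation, and we claim no novelty for it.
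A convex function of one variable is a mixture of limit orders, so nothing has to be sold as a package.
Each order, whether an incumbent's or an entrant's, executes against a tail of the type distribution.
Both facts fail when $n\ge3$.
See \S\ref{app:binary} for the proof.

\section{Three or More Outcomes}
\label{sec:multi}

\S\ref{sec:small} derives what very small entrants force on a stable market.
\S\ref{sec:large} identifies a configuration that a larger entrant can exploit.
\S\ref{sec:generic} shows that four rare types can impose that configuration on any compactly supported population, and \S\ref{sec:random} turns to random quotes.

When the market is fixed we drop the subscript $G$.
For a type $\theta_j$ we write $p_j$, $\xi_j$, $\mu_j$ and $m_j$ for its closing price, trade, true posterior and mass.

\subsection{What Small Entrants Force}
\label{sec:small}

A trader values a small additional trade at her closing price.
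This leads to the following notion.
Let $S$ be the support of $P$.
A bounded Borel map $\xi':S\to\R^n$ is \emph{compatible} with the market if
$$
p(\theta)\cdot\xi'(\theta)\ \ge\ \max\big\{0,\ p(\theta)\cdot\xi'(\theta')\big\}
\qquad\text{for all }\theta,\theta'\in S .
$$
When $S$ is compact, the market's own assignment $\xi$ is compatible.

\begin{lemma}[No profitable redesign]
\label{lem:redesign}
Let $S$ be compact and $G\in\St(P)$.
Every compatible $\xi'$ satisfies
$$
\E[\mu\cdot\xi']\ \ge\ 0\ =\ \E[\mu\cdot\xi].
$$
Moreover, distinct atoms of $P$ have distinct closing prices.
\end{lemma}

An entrant can offer a miniature copy of the market with any compatible modification.
No such modification can therefore lower the expected payout.
See \S\ref{app:redesign} for the proof.

\begin{lemma}[Isolated types]
\label{lem:isolated}
Let $S$ be compact and $G\in\St(P)$.

\noindent(i) $p(S)\subseteq\conv\mu(S)$.

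\noindent Now let $\theta_j$ be an isolated point of $S$, and put $R=S\setminus\{\theta_j\}$ and $X=\xi(R)\cup\{0\}$.

\noindent(ii) $G(p_j)=\max_{\zeta\in X}p_j\cdot\zeta$, and every maximizer $\zeta$ satisfies $(p_j-\mu_j)\cdot(\xi_j-\zeta)\ge0$.

\noindent(iii) If $\big((1-a)\theta_j-\zeta\big)\cdot(\mu_j-q)>0$ for all $\zeta\in X$ and $q\in p(R)$, then $p_j=\mu_j$.
\end{lemma}

Part (iii) says that a sufficiently extreme type trades efficiently.
Part (ii) says that at her closing price $G$ takes the least value consistent with the other types' trades.
Neither depends on her mass.
A very rare type therefore limits the unused quotes with which incumbents might deter entry.
See \S\ref{app:isolated} for the proof.

\subsection{What a Larger Entrant Can Take}
\label{sec:large}

\begin{lemma}[Undercutting a tied layer]
\label{lem:undercut}
Let $S$ be compact and $G\in\St(P)$.
Let $\theta_g\ne\theta_b$ be isolated points of $S$, and put $R=S\setminus\{\theta_g,\theta_b\}$.
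Let $\zeta_0$ be an offered trade tight at $p_g$, and put $c=\xi_g-\zeta_0$.
The following conditions cannot all hold.
\begin{itemize}
\item[(U1)] $\mu_b\cdot c>0$, and $q\cdot c<0$ for all $q\in p(R)$.
\item[(U2)] $q\cdot\xi_b<G(q)$ for all $q\in p(R)$, and $p_b\cdot\zeta<G(p_b)$ for all $\zeta\in\xi(R)\cup\{0\}$.
\item[(U3)] $q\cdot(\xi_b-c)-G(q)>\KL(q\|p_b)$ for some $q\in\Delta$.
\end{itemize}
\end{lemma}

Conditions (U1) and (U2) say that only $g$ and $b$ want the layer $c$, that it loses money on $b$, and that $b$ is separated from the rest of the population.
Condition (U3) is the tie.
The remainder $\xi_b-c$ of her trade is so far from being offered that $b$ will not buy all of $c$ elsewhere.
See \S\ref{app:undercut} for the proof.

\begin{proposition}[Three equally likely types]
\label{prop:three}
Let $n=3$ and fix an orthonormal basis of $H$.
For all sufficiently small $a$, the population that puts mass $\tfrac13$ on each of
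$$
\theta_g=(10,0),\qquad\theta_b=(11,6),\qquad\theta_\ell=(8,9)
$$
is unstable.
\end{proposition}

This is the population of \S\ref{sec:example}.
It shows that instability does not require rare types.
See \S\ref{app:three} for the proof.

\subsection{Generic Instability}
\label{sec:generic}

A general population may have many stable markets, and we have no formula for them.
Lemma~\ref{lem:isolated}(i) does confine their prices, and their trades up to cash, to fixed compact sets.
That is enough to choose one set of new types that works against all of them.

\begin{lemma}[Four types]
\label{lem:four}
Let $n\ge3$, and let $X_0\subset\R^n$ and $C\subset\Delta^\circ$ be compact.
There are $\theta_1,\dots,\theta_4\in H$ such that, with $x_j=(1-a)\theta_j$ and $\mu_j=\sigma(a\theta_j)$:
\begin{itemize}
\item[(i)] $(x_j-x)\cdot(\mu_j-q)>0$ for every $j$, all $x\in X_0\cup\{x_i:i<j\}$ and all $q\in C\cup\{\mu_i:i<j\}$;
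\item[(ii)] $(x_1-x)\cdot(\mu_j-\mu_1)>0$ for all $x\in X_0$ and $j=2,3,4$;
\item[(iii)] $(x_2-x_1)\cdot(\mu_3-\mu_2)>0$;
\item[(iv)] $\KL(\mu_4\|\mu_3)<(x_3-x_2)\cdot(\mu_4-\mu_3)<-(x_2-x_1)\cdot(\mu_4-\mu_2)$.
\end{itemize}
\end{lemma}

All four types regard outcome $1$ as a heavy favorite, and they differ slightly in their views of two longshots.
Type $1$ separates the group from the original population.
Types $2$, $3$ and $4$ play the parts of $g$, $b$ and $\ell$.
The construction uses the negative covariance between the two longshot claims, and this is where the third outcome is needed.
See \S\ref{app:four} for the proof.

\begin{theorem}[Generically, no convex market survives entry]
\label{thm:main}
Under Assumption~\ref{ass:traders}, let $n\ge3$ and $a\in(0,1)$.

\smallskip
\noindent(i) \emph{(Four rare types suffice.)}
For every compactly supported population $P_0$ there are types $\theta_1,\dots,\theta_4$ with the following property.
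For every $\varepsilon>0$, some masses $m_1,\dots,m_4\in(0,\varepsilon)$ make $P_0+\sum_jm_j\delta_{\theta_j}$ unstable.

\smallskip
\noindent(ii) \emph{(Robustness.)}
If $P$ is unstable, there are $\delta>0$ and a neighborhood of $P$ such that, for every $P'$ in the neighborhood and every market $G$,
$$
\Pi(G,P')\ge-\delta
\quad\Longrightarrow\quad
\Pi(u\mid G,P')>\delta\ \text{ for some }u\in\U .
$$

\smallskip
\noindent(iii) \emph{(Genericity.)}
The unstable populations are open and dense in the Wasserstein-$1$ topology.
They are also dense in total variation.
\end{theorem}

Part (ii) covers contestable markets with a posting cost $\kappa$ of the kind used by \citet{zan}.
If $\kappa\le\delta$, any collection of convex venues that covers its costs leaves room for an entrant who more than covers $\kappa$.
A subsidy of up to $\delta$ does not change this.
Openness also shows that atoms are inessential.
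Convolving an unstable population with a narrow Gaussian gives an unstable population with a smooth positive density.
See \S\ref{app:main} for the proof.

\subsection{Random Quotes}
\label{sec:random}

The entrant of Lemma~\ref{lem:undercut} needs to know which price to undercut.
A \emph{random market} is a random $G$, independent of the type and the outcome, whose realization is seen by the trader but not by the entrant.
It is \emph{entry-stable} if $\E_G\Pi(G,P)\ge0$ and $\E_G\Pi(u\mid G,P)\le0$ for all $u\in\U$.

\begin{theorem}[Stability through noise]
\label{thm:random}
Under Assumption~\ref{ass:traders}, let $n\ge2$.

\smallskip
\noindent(i) \emph{(Existence.)} Every population has an entry-stable random market.

\smallskip
\noindent(ii) \emph{(Noisy prices.)} Suppose $P$ is unstable and has full support.
In every entry-stable random market, $p_G(\theta)$ has a nondegenerate law for all $\theta$ in a nonempty open set.
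\end{theorem}

By Theorem~\ref{thm:main}, the populations in part (ii) are dense when $n\ge3$.
For these populations it is not enough to randomize the makers' cash receipts.
The probability that the market reports must itself depend on a draw unrelated to the event.
See \S\ref{app:random} for the proof.

\section{Conclusion and Open Directions}

In the model studied here, two outcomes always leave room for a market that finances itself and deters entry.
With three or more outcomes, and for a generic population, no deterministic convex market does both.
Passing from books to cost functions or hybrids does not repair this.
Small entrants force the incumbents to tie one bundle to another, and the tie lets a larger entrant select its customers.
Random quotes restore stability, but for unstable populations with full support they put noise into prices.

Four questions remain.
(i) We do not treat nonconvex offers, such as fixed fees or all-or-nothing orders.
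(ii) Our entrants may quote bundles. We do not know whether stability returns when everyone is confined to single-outcome orders.
(iii) The margin $\delta$ depends on the population and can be very small.
We do not bound it, and we do not decide stability for particular smooth families such as the Gaussian.
(iv) There is one trader and one round.
It is natural to ask whether makers who requote over time cycle, or approach a random market like that of Theorem~\ref{thm:random}.

\appendix
\section{Proofs}

We use repeatedly that cash has zero inner product with a difference of two probability vectors.

\subsection{Proof of Lemma~\ref{lem:exec}}
\label{app:exec}
\begin{proof}
\emph{Part (i).}
The objective in \eqref{eq:W} is upper semicontinuous and strictly concave.
Start at a boundary point where $G$ is finite, and move a fraction $t$ of the way toward an interior point where it is finite.
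Then $-\Omega$ gains order $t\log(1/t)$, while the other terms lose at most $O(t)$.
So the maximizer is interior.

An interior $q$ is the maximizer exactly when $G(q)<\infty$ and
\begin{equation}
\label{eq:foc}
(q'-q)\cdot(\theta-\log q)\le G(q')-G(q)\qquad\text{for all }q'\in\Delta .
\end{equation}
This says that $\theta-\log q$, shifted by the cash that makes it tight at $q$, is offered.
By \eqref{eq:W} the shift is $-W_G(\theta)$.

Write $p=p_G(\theta)$.
Every offered $\xi$ satisfies
$$
h(\theta-\xi)\ \ge\ p\cdot(\theta-\xi)-\Omega(p)\ \ge\ W_G(\theta).
$$
Equality holds throughout exactly when $\sigma(\theta-\xi)=p$ and $\xi$ is tight at $p$, that is, when $\xi=\xi_G(\theta)$.

\step{Part (ii).}
Since $u$ is differentiable, the optimality condition for $G+u$ at $q$ is \eqref{eq:foc} with $\theta-\nabla u(q)$ in place of $\theta$.
This gives the fixed-point characterization.
It also shows that $\xi_{G+u}(\theta)-\eta_u(q)$ is offered by $G$, so $\xi_{G+u}(\theta)$ can be assembled from the two venues.
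Every trade assembled from them is offered by $G+u$, so this one is the unique optimum.
In any split of it, both parts must be tight at $q$.
The only trade offered by $u$ and tight at $q$ is $\eta_u(q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limits}}
\label{app:limits}
\begin{proof}
We use the following standard facts about lower semicontinuous functions on a compact subset of $\R^n$ \citep[Chapter~7]{rw}.
Epi-convergence is metrizable, and every sequence has an epi-convergent subsequence if the limit $+\infty$ is allowed.
Limits inherit convexity and nonnegativity.
Epi-convergence is preserved by adding a uniformly convergent sequence of continuous functions.
If the limit is proper, minimum values converge and cluster points of minimizers minimize the limit.

\step{Part (i).}
These facts give the compactness claim.
Applied to \eqref{eq:W}, whose maximizer is unique, they give the continuity of $W$ and $p$.
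A market is regular exactly when $p_G(0)\in\Delta^\circ$, which is an open condition.
Continuity of $\xi$ follows from its formula.

\step{Part (ii).}
The integrand of $\Pi(u\mid G,P)$ is jointly continuous in $(u,G,\theta)$ and is bounded in terms of $\|u\|_{C^1}$.
This gives the first claim.
For every market, regular or not,
$$
\Pi(G,P)=\E\big[W_G(\theta)-\mu\cdot\theta\big]+\E\big[\mu\cdot\log p_G(\theta)\big].
$$
The functions $W_G$ share a Lipschitz constant.
Along a convergent sequence of markets the first integrand therefore has uniformly linear growth, and its expectation converges under Wasserstein-$1$ convergence.
The second integrand is continuous with values in $[-\infty,0]$, so its expectation is upper semicontinuous by Fatou's lemma.
The bound follows from $W_G\le h-\min G$.

\step{Part (iii).}
The numbers $\min G_k\le\bar\Pi(P_k)+\delta_k$ are bounded, so a subsequence of $G_k$ converges.
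By (ii) its limit is entry-stable for $P$.
If the last claim failed, there would be $P_k\to P$ and $G_k\in\St(P_k)$ outside the open set.
A limit point would lie in $\St(P)$ and outside that set.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}
\label{app:binary}
\begin{proof}
Finite populations are dense, so by Lemma~\ref{lem:limits}(iii) it suffices to treat them.
Identify a type with its log-odds, and a price with the probability of the first outcome.
Then $\sigma$ is the logistic function.
By Lemma~\ref{lem:exec}, type $\theta$ buys $x$ shares exactly when $x$ is a subgradient of $G$ at $\sigma(\theta-x)$.

\step{Step 1 (the book).}
Order the types $\theta_1<\dots<\theta_k$ and put
$$
q_i^+=\E[\mu\mid\theta\ge\theta_i],\qquad q_i^-=\E[\mu\mid\theta\le\theta_i].
$$
Both sequences increase, and $q_i^-\le\E\mu\le q_j^+$ for all $i,j$.
Define
$$
x_i^+=\max_{j\le i}\,(\theta_j-\logit q_j^+)_+,
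\qquad
x_i^-=\max_{j\ge i}\,(\logit q_j^--\theta_j)_+,
$$
with $x_0^+=x_{k+1}^-=0$, and let
$$
G(q)=\sum_j(x_j^+-x_{j-1}^+)(q-q_j^+)_++\sum_j(x_j^--x_{j+1}^-)(q_j^--q)_+ .
$$
At most one of $x_i^+$ and $x_i^-$ is positive, since the first requires $\theta_i>\logit\E\mu$ and the second requires the reverse.

Put $p_i=\sigma(\theta_i-x_i^++x_i^-)$.
If $x_i^+>0$, let $j\le i$ be the last index at which $x^+$ strictly increases.
Then $q_j^+\le p_i\le q_i^+$.
The case $x_i^->0$ is symmetric, and if both vanish then $q_i^-\le p_i\le q_i^+$ by definition.
In every case, filling the asks with index at most $i$ and the bids with index at least $i$ gives a subgradient of $G$ at $p_i$.
So this is the trade of type $i$, and $q_i^-\le p_i\le q_i^+$.
Each order is filled by exactly the tail that defines its price, and so breaks even.

\step{Step 2 (entry).}
Let $u\in\U$ have a minimizer $t_0$, and put $p_i'=p_{G+u}(\theta_i)$.
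Then $u-u(t_0)$ is a mixture of asks $(q-t)_+$ with $t\ge t_0$ and bids $(t-q)_+$ with $t\le t_0$.
The mixing measures $\nu^\pm$ have no atoms in $(0,1)$, and
$$
\Pi(u\mid G,P)=-u(t_0)+\int\sum_{i:\,p_i'>t}m_i(t-\mu_i)\,d\nu^+(t)+\int\sum_{i:\,p_i'<t}m_i(\mu_i-t)\,d\nu^-(t).
$$
Fix $t\ge t_0$.
Closing prices are nondecreasing in the type, so $\{i:p_i'>t\}$ is empty or has the form $\{i\ge j\}$.
In the second case $u'(p_j')\ge0$, and Lemma~\ref{lem:exec}(ii) gives $t<p_j'\le p_j\le q_j^+$.
The first sum is therefore nonpositive.
The second is nonpositive by symmetry.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:redesign}}
\label{app:redesign}
\begin{proof}
\emph{Step 1 (small smooth entrants).}
Divide $\Pi(\varepsilon u\mid G,P)\le0$ by $\varepsilon$ and let $\varepsilon\downarrow0$.
By Lemma~\ref{lem:limits} and bounded convergence,
\begin{equation}
\label{eq:small}
\E\big[\mu\cdot\eta_u(p(\theta))\big]\ge0\qquad\text{for all }u\in\U .
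\end{equation}

\step{Step 2 (menus indexed by price).}
Let $K$ be a Borel set that contains $p(\theta)$ almost surely.
Let $\eta:K\to\R^n$ be bounded and Borel, with $q\cdot\eta(q)\ge\max\{0,q\cdot\eta(q')\}$ for all $q,q'\in K$.
We claim that $\E[\mu\cdot\eta(p(\theta))]\ge0$.

For $\delta>0$ put $\eta^\delta(q)=\eta(q)+\delta(2q-|q|^2\one)$.
Then
\begin{equation}
\label{eq:strict}
q\cdot\eta^\delta(q)\ge\delta/n,
\qquad
q\cdot\eta^\delta(q)-q\cdot\eta^\delta(q')\ge\delta|q-q'|^2 .
\end{equation}
By Lusin's theorem, $\eta$ is continuous on a compact set $K'\subseteq K$ whose probability is as close to one as we like.
Take a dense sequence $q_1,q_2,\dots$ in $K'$ and define
$$
u_N(q)=\frac1N\log\Big(1+\sum_{k=1}^N e^{Nq\cdot\eta^\delta(q_k)}\Big)\in\U .
$$
Differentiation gives $\eta_{u_N}(q)=\sum_{k\ge1}w_k\eta^\delta(q_k)+\tau\one$.
Here $w_0,\dots,w_N$ are the normalized terms inside the logarithm, and $\tau=-\frac1N\sum_{k\ge0}w_k\log w_k$ lies in $[0,\log(N+1)/N]$.

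Fix $q\in K'$.
By continuity and \eqref{eq:strict}, $\max_{k\le N}q\cdot\eta^\delta(q_k)\to q\cdot\eta^\delta(q)$.
So \eqref{eq:strict} shows that $w_0$ tends to zero, as does the total weight on points $q_k$ outside any given neighborhood of $q$.
Hence $\eta_{u_N}\to\eta^\delta$ on $K'$.
These maps are bounded on $\Delta$, uniformly in $N$ and $K'$.
Apply \eqref{eq:small} to $u_N$.
Let $N\to\infty$, then let the probability of $K'$ tend to one, and then let $\delta\downarrow0$.
This proves the claim.

\step{Step 3 (the price reveals the type).}
For almost every $q$, the conditional law of $\theta$ given $p(\theta)=q$ is carried by $\{\theta\in S:p(\theta)=q\}$.
So for any compatible $\xi'$, the map $\eta(q)=\E[\xi'\mid p=q]$ satisfies the hypothesis of Step~2.

First take $\xi'=\xi$.
Two types with the same price satisfy $\xi(\theta)-\xi(\theta')=\theta-\theta'$ up to cash.
Let $\theta$ and $\theta'$ be conditionally independent draws given a common price.
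The covariance identity gives
$$
0\ \ge\ \E[\mu\cdot\xi]
=\E[\mu\cdot\eta(p)]+\tfrac12\,\E\big[(\mu(\theta)-\mu(\theta'))\cdot(\theta-\theta')\big].
$$
Both terms on the right are nonnegative, by Step~2 and \eqref{eq:mono}.
Hence $\E[\mu\cdot\xi]=0$, and $\theta=\theta'$ almost surely.

The conditional laws are therefore almost surely point masses, and distinct atoms have distinct prices.
For any compatible $\xi'$ it follows that $\xi'=\E[\xi'\mid p]$ almost surely.
Step~2 then gives $\E[\mu\cdot\xi']\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:isolated}}
\label{app:isolated}
\begin{proof}
\emph{Part (i).}
Suppose $p(\theta_0)\notin\conv\mu(S)$ for some $\theta_0\in S$.
Separation gives $\zeta$ with $p(\theta_0)\cdot\zeta>0$ and $\mu(\theta)\cdot\zeta<0$ on $S$.
Assign $\zeta$ to the types with $p(\theta)\cdot\zeta>0$, and $0$ to the others.
This assignment is compatible.
The first group contains a neighborhood of $\theta_0$ in $S$, so the expected payout is negative.
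This contradicts Lemma~\ref{lem:redesign}.

\step{Part (ii).}
Since $\theta_j$ is isolated, it is an atom and $X$ is compact.
All members of $X$ are offered, so $G(p_j)\ge\max_Xp_j\cdot\zeta$.
If the inequality were strict, replacing $\xi_j$ by $\xi_j-\varepsilon\one$ would be compatible for small $\varepsilon>0$ and would lower the payout.

Let $\zeta$ be a maximizer.
Replacing $\xi_j$ by $\zeta$ is compatible, so $\mu_j\cdot(\xi_j-\zeta)\le0$.
Also $p_j\cdot(\xi_j-\zeta)=0$.
Subtracting gives the stated inequality.

\step{Part (iii).}
First, $p_j\in\conv(\{\mu_j\}\cup p(R))$.
Otherwise a separating trade, assigned to $\theta_j$ alone, would be compatible and have negative payout.

Suppose $p_j\ne\mu_j$.
Then $p_j-\mu_j$ is a positive multiple of $\bar q-\mu_j$ for some $\bar q\in\conv p(R)$.
For a maximizer $\zeta$ in (ii), the hypothesis gives
$$
(p_j-\mu_j)\cdot\big((1-a)\theta_j-\zeta\big)<0 .
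$$
Up to cash, $\xi_j-(1-a)\theta_j=\log\mu_j-\log p_j$, and so
$$
(p_j-\mu_j)\cdot\big(\xi_j-(1-a)\theta_j\big)\le0 .
$$
The sum of these two inequalities contradicts (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:undercut}}
\label{app:undercut}
\begin{proof}
Suppose (U1)--(U3) hold. Note that $p_g\cdot c=0$.

\step{Step 1 (the layer does not lose money).}
Replace $\xi_g$ and $\xi_b$ by $\xi_g-\varepsilon c$ and $\xi_b-\varepsilon c$.
We check that this is compatible for small $\varepsilon>0$.

The trade $\xi_g-\varepsilon c$ is a convex combination of offered trades, so no type in $R$ values it above her own.
By (U2) and compactness of $R$, the same holds for $\xi_b-\varepsilon c$.
For $g$, the value of every trade is unchanged.
For $b$, the two modified trades change in value by the same amount, and by (U2) her own remains better than $\xi(R)\cup\{0\}$.
Lemma~\ref{lem:redesign} now gives
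\begin{equation}
\label{eq:layer}
m_g\,\mu_g\cdot c+m_b\,\mu_b\cdot c\le0 .
\end{equation}

\step{Step 2 (type $b$ does not want the whole layer from outside).}
Insert the point $q$ of (U3) into \eqref{eq:W}, and use $\theta_b=\xi_b+\log p_b+W(\theta_b)\one$.
This gives
$$
W(\theta_b-c)-W(\theta_b)\ \ge\ q\cdot(\xi_b-c)-G(q)-\KL(q\|p_b)\ >\ 0 .
$$
The function $s\mapsto W(\theta_b-sc)$ is convex, with continuous derivative $-c\cdot p(\theta_b-sc)$.
Its derivative at $s=1$ is therefore positive.
So there are $\bar s\in(0,1)$ and $\varepsilon_0>0$ such that
\begin{equation}
\label{eq:partial}
c\cdot p(\theta_b-sc)<-\varepsilon_0\qquad\text{for all }s\in[\bar s,1].
\end{equation}

\step{Step 3 (the entrant).}
For $0<\varepsilon<\varepsilon_0$ let $u(q)=\varphi(q\cdot c)$, where
$$
\varphi(y)=
\begin{cases}
0,&y\le-\varepsilon,\\
(y+\varepsilon)^2/(2\varepsilon),&-\varepsilon\le y\le0,\\
y+\varepsilon/2,&y\ge0.
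\end{cases}
$$
This is a limit order for $c$, spread over prices just better than the incumbents'.
With $y=q\cdot c$,
$$
\eta_u(q)=\varphi'(y)\,c+\big(\varphi(y)-y\varphi'(y)\big)\one ,
$$
and the cash term lies in $[0,\varepsilon]$.
We find each type's response from Lemma~\ref{lem:exec}(ii).

By (U1) and compactness, $\eta_u$ vanishes on $p(R)$ for small $\varepsilon$.
These types keep their closing prices and buy nothing from the entrant.

For type $g$ we have $\varphi'(p_g\cdot c)=1$.
Up to cash, $\theta_g-c-\log p_g$ is the trade $\zeta_0$, which is tight at $p_g$.
Hence $p_G(\theta_g-c)=p_g$.
So her closing price is unchanged, and she buys all of $c$ from the entrant.

Type $b$ buys a fraction $s\in[0,1]$ that satisfies $s=\varphi'\big(c\cdot p_G(\theta_b-sc)\big)$.
If $s\ge\bar s$, the right side is zero by \eqref{eq:partial}.
Hence $s<\bar s$.

Using $\mu_b\cdot c>0$ and then \eqref{eq:layer},
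$$
\Pi(u\mid G,P)\ \ge\ -m_g\,\mu_g\cdot c-\bar s\,m_b\,\mu_b\cdot c-\varepsilon
\ \ge\ (1-\bar s)\,m_b\,\mu_b\cdot c-\varepsilon .
$$
This is positive for small $\varepsilon$, which contradicts entry stability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\label{app:three}
\begin{proof}
Suppose $G\in\St(P)$.

\step{Step 1 (expansions and flows).}
We have $\mu_i=\frac13\one+\frac a3\theta_i+O(a^2)$.
By Lemma~\ref{lem:isolated}(i), all three prices are within $O(a)$ of uniform.
So $\xi_i=\theta_i+O(a)$ up to cash, uniformly over $G\in\St(P)$.
In units of $a/3$, and up to errors $O(a)$, the inner products of trades with differences of posteriors are as follows.
\begin{center}
\begin{tabular}{c|ccc}
&$\mu_b-\mu_g$&$\mu_\ell-\mu_b$&$\mu_\ell-\mu_g$\\\hline
$\xi_g$&$10$&$-30$&$-20$\\
$\xi_b$&$47$&$-15$&$32$\\
$\xi_\ell$&$62$&$3$&$65$
\end{tabular}
\end{center}
Numerical values below are in these units and carry the same errors.
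All comparisons between them are strict, so they hold for small $a$.

Rescale each mass to one and put $\xi_0=0$.
By Lemma~\ref{lem:redesign}, $\xi$ minimizes the payout over compatible assignments, which is a linear program.
Duality gives multipliers $\lambda_{ij}\ge0$, for a type $i$ and $j\in\{0,g,b,\ell\}\setminus\{i\}$, with
$\mu_i=\sum_j\lambda_{ij}p_i-\sum_k\lambda_{ki}p_k$.
A multiplier $\lambda_{ij}$ is positive only if $\xi_j$ is tight at $p_i$.
Summing coordinates and rearranging gives
\begin{equation}
\label{eq:flow}
\sum_j\lambda_{ij}=1+\sum_k\lambda_{ki},
\qquad
p_i-\mu_i=\sum_k\lambda_{ki}(p_k-p_i).
\end{equation}

\step{Step 2 (type $\ell$).}
The vector $\mu_\ell-p_\ell$ is a nonnegative combination of $\mu_\ell-\mu_b$ and $\mu_\ell-\mu_g$.
Both have positive inner product with $\xi_\ell-\zeta$ for each $\zeta\in\{0,\xi_g,\xi_b\}$.
Lemma~\ref{lem:isolated}(ii) therefore forces $p_\ell=\mu_\ell$.
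This point is the unique maximizer of $q\cdot\xi_\ell$ on $\conv\mu(S)$, and the other two prices differ from it by Lemma~\ref{lem:redesign}.
So \eqref{eq:flow} gives $\lambda_{g\ell}=\lambda_{b\ell}=0$ and $\lambda_{\ell g}+\lambda_{\ell b}\le1$.

\step{Step 3 ($\lambda_{gb}=0$).}
Suppose $\lambda_{gb}>0$.
If $\lambda_{bg}>0$, put $z=\xi_b-\xi_g$, so that $z\cdot p_g=z\cdot p_b=0$.
If $\lambda_{bg}=0$, then $\lambda_{b0}>0$; put $z=\xi_b$, so that $z\cdot p_g=G(p_g)\ge0=z\cdot p_b$.

In both cases $z\cdot p_g\ge z\cdot p_b$ and $\lambda_{bg}\,z\cdot(p_b-p_g)=0$.
By \eqref{eq:flow}, $z\cdot p_g$ is an average of $z\cdot\mu_g$ and $z\cdot\mu_\ell$ with weight at most $\frac12$ on the latter.
Likewise $z\cdot p_b$ is at least an average of $z\cdot\mu_b$ and $z\cdot\mu_\ell$.
Measure from $z\cdot\mu_g$.
The table gives $z\cdot p_g\le26$ and $z\cdot p_b\ge37$ in the first case, and $z\cdot p_g\le16$ and $z\cdot p_b\ge32$ in the second.
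Both contradict $z\cdot p_g\ge z\cdot p_b$.

\step{Step 4 (the remaining flows).}
Now $\lambda_{g0}>0$, so $p_g\cdot\xi_g=0$.
The price $p_g$ lies in $\conv\mu(S)$ and differs from $\mu_\ell$.
The first row of the table then gives $p_\ell\cdot\xi_g=(\mu_\ell-p_g)\cdot\xi_g<0$, so $\lambda_{\ell g}=0$.
By \eqref{eq:flow},
$$
p_b=\mu_b+\tau(\mu_\ell-\mu_b)\ \text{ with }0\le\tau\le\tfrac12,
\qquad
p_b\cdot\xi_g=\frac{(p_b-\mu_g)\cdot\xi_g}{1+\lambda_{bg}} .
$$
If $G(p_b)>0$, then $\lambda_{b0}=0$ and $\lambda_{bg}\ge1$, so $G(p_b)=p_b\cdot\xi_g\le5$.
Thus $G(p_b)\le5$ in any case, and
$$
p_\ell\cdot\xi_b=G(p_b)+(1-\tau)(\mu_\ell-\mu_b)\cdot\xi_b\le5-\tfrac{15}2<0 .
$$
It follows that $\lambda_{\ell b}=0$, $G(p_\ell)=0$ and $p_b=\mu_b$.
Then $p_b\cdot\xi_g>0$, so $\lambda_{bg}=1$ and $G(p_b)=p_b\cdot\xi_g>0$.

\step{Step 5 (entry).}
Apply Lemma~\ref{lem:undercut} with $\zeta_0=0$, $c=\xi_g$ and $R=\{\theta_\ell\}$.
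Step~4 gives (U1).
It also gives (U2), since $p_b\cdot\xi_\ell=-(\mu_\ell-\mu_b)\cdot\xi_\ell<0$.
At $q=\mu_\ell$ the left side of (U3), now in ordinary units, is
$$
(\mu_\ell-\mu_b)\cdot(\xi_b-\xi_g)=5a+O(a^2).
$$
The right side is $O(a^2)$.
So (U3) holds for small $a$, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:four}}
\label{app:four}
\begin{proof}
Adding cash to a type changes none of the four conditions.
We therefore construct the types in $\R^n$ and project them to $H$ at the end.

\step{Step 1 (a heavy favorite).}
Let $\theta_1=\rho e_1$.
Then $\mu_1=(1-(n-1)\beta,\beta,\dots,\beta)$, where $\beta=1/(e^{a\rho}+n-1)$.
Let $\langle y,z\rangle=y^\top\nabla^2h(a\theta_1)z$ be the covariance of $y$ and $z$ under $\mu_1$.
Fix $\rho$ so large that, for all $x\in X_0$, $q\in C$ and $y\in\{-e_2,-e_3\}$,
\begin{equation}
\label{eq:base}
(x_1-x)\cdot(\mu_1-q)>0,\qquad y\cdot(\mu_1-q)>0,\qquad\langle x_1-x,y\rangle>0 .
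\end{equation}
This is possible by compactness.
Indeed, as $\rho\to\infty$ with $y=-e_i$, the three expressions are
$$
(1-a)\rho\,(1-q_1)+O(1),\qquad q_i-\beta,\qquad\beta\big((1-a)\rho+O(1)\big).
$$
By linearity, \eqref{eq:base} holds for every nonzero $y$ in the cone $K$ generated by $-e_2$ and $-e_3$.

\step{Step 2 (three steps inside an obtuse cone).}
The form $\langle\cdot,\cdot\rangle$ is positive definite on the span of $e_2$ and $e_3$, and $\langle e_2,e_3\rangle=-\beta^2<0$.
In suitable orthonormal coordinates for this form, $K$ is therefore generated by $(1,0)$ and $(-s,1)$ for some $s>0$.
Choose $t>0$ with $at(1+s^2)<2(1-a)$, and define three vectors of $K$:
$$
y_1=\Big(\frac{1+t/2}{s},\,0\Big),\qquad y_2=(\gamma,1),\qquad y_3=t(-s,1).
$$
At $\gamma=0$, direct computation gives
\begin{align}
\langle y_3,\,y_2+y_3\rangle&=t+t^2(1+s^2)>0,\notag\\
\langle y_3,\,y_1+y_2+y_3\rangle&=t^2\big(\tfrac12+s^2\big)>0,\label{eq:acute}\\
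\langle y_2+y_3,\,y_1+y_2+y_3\rangle&=1+t+t^2\big(\tfrac12+s^2\big)>0,\notag
\end{align}
and
\begin{equation}
\label{eq:tie}
\frac{a}{2(1-a)}\langle y_3,y_3\rangle\ <\ \langle y_2,y_3\rangle\ <\ -\langle y_1,\,y_2+y_3\rangle .
\end{equation}
In \eqref{eq:tie} the middle term is $t$ and the right term is $t+t^2/2$.
Fix $\gamma>0$ small enough that these strict inequalities persist.
Then also $\langle y_1,y_2\rangle>0$.

\step{Step 3 (scaling down).}
Put $\theta_{j+1}=\theta_j+ry_j$ for $j=1,2,3$, with $r>0$ small.
For $i<j$, the vector $y_{ij}=(\theta_j-\theta_i)/r$ is a nonzero member of $K$ that does not depend on $r$.
Taylor expansion gives, for $i,i'<j$ and uniformly in $x\in X_0$ and $q\in C$,
\begin{align*}
(x_j-x)\cdot(\mu_j-q)&=(x_1-x)\cdot(\mu_1-q)+O(r),\\
(x_j-x)\cdot(\mu_j-\mu_i)&=ar\,\langle x_1-x,\,y_{ij}\rangle+O(r^2),\\
(x_j-x_i)\cdot(\mu_j-q)&=(1-a)r\,y_{ij}\cdot(\mu_1-q)+O(r^2),\\
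(x_j-x_i)\cdot(\mu_j-\mu_{i'})&=a(1-a)r^2\,\langle y_{ij},y_{i'j}\rangle+O(r^3).
\end{align*}
The first three leading terms are positive by \eqref{eq:base}.
The fourth is clearly positive when $i=i'$.
For $i\ne i'$ it is positive by $\langle y_1,y_2\rangle>0$ when $j=3$, and by \eqref{eq:acute} when $j=4$.
This proves (i) for small $r$.

The expression in (ii) has the leading term of the second line with $i=1$.
The expression in (iii) is $a(1-a)r^2\langle y_1,y_2\rangle+O(r^3)$.
Finally, $\KL(\mu_4\|\mu_3)=\frac12a^2r^2\langle y_3,y_3\rangle+O(r^3)$.
After division by $a(1-a)r^2$, the three terms in (iv) converge to those in \eqref{eq:tie}.
So all four conditions hold for small $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Steps 1--4 prove part (i), and Step~5 proves parts (ii) and (iii).

\step{Step 1 (four tests).}
Let $S_0$ be the support of $P_0$, and put
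$$
C=\conv\mu(S_0),\qquad X_0=\{0\}\cup\{\theta-\log q:\theta\in S_0,\ q\in C\}.
$$
By Lemma~\ref{lem:isolated}(i), every $G\in\St(P_0)$ has $p_G(S_0)\subseteq C$, and $\xi_G(S_0)\subseteq X_0$ up to cash.
Take $\theta_1,\dots,\theta_4$ from Lemma~\ref{lem:four}.
By its part (i), they are distinct and lie outside $S_0$.
Put $S_j=S_0\cup\{\theta_1,\dots,\theta_j\}$.

Say that a regular market \emph{passes test $j$} if
$$
p_j=\mu_j
\qquad\text{and}\qquad
\mu_j\cdot\xi_j=\max\big\{\mu_j\cdot\zeta:\zeta\in\xi(S_{j-1})\cup\{0\}\big\}.
$$
In that case $\xi_j=x_j$ up to cash.
Let $\mathcal F_j$ be the set of regular markets that fail test $j$.
Let $\mathcal O_j$ be the set of regular markets for which
$$
(x_j-\zeta)\cdot(\mu_j-q)>0\qquad\text{for all }\zeta\in\xi(S_{j-1})\cup\{0\},\ q\in p(S_{j-1}).
$$
Both sets are open, by Lemma~\ref{lem:limits}(i) and compactness of $S_{j-1}$.
Parts (ii) and (iii) of Lemma~\ref{lem:isolated} give
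\begin{equation}
\label{eq:pass}
\St(P)\cap\mathcal O_j\cap\mathcal F_j=\emptyset\qquad\text{whenever $P$ has support }S_j .
\end{equation}
For $0\le j\le4$, let $\mathcal M_j$ be the set of markets in $\St(P_0)$ that pass tests $1,\dots,j$.
It may be empty.
Lemma~\ref{lem:four}(i) shows that $\mathcal M_{j-1}\subseteq\mathcal O_j$.

\step{Step 2 (an open set of markets that can be undercut).}
For a regular market put $c=\xi_2-\xi_1$.
Let $\mathcal N_4$ be the set of regular markets that satisfy:
\begin{itemize}
\item[(a)] $p_2\cdot\xi_1>p_2\cdot\zeta$ for all $\zeta\in\xi(S_0)\cup\{0,\xi_3\}$;
\item[(b)] $\mu_3\cdot c>0$, and $p(\theta)\cdot c<0$ for all $\theta\in S_1$;
\item[(c)] $p(\theta)\cdot\xi_3<p(\theta)\cdot\xi(\theta)$ for all $\theta\in S_1$, and $p_3\cdot\zeta<p_3\cdot\xi_3$ for all $\zeta\in\xi(S_1)\cup\{0\}$;
\item[(d)] $p_4\cdot(\xi_3-c-\xi_4)>\KL(p_4\|p_3)$.
\end{itemize}
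This set is open.
Note that $p_4$ and $\xi_4$ are defined whether or not $\theta_4$ is present in the population.

Suppose $G\in\mathcal N_4$ is entry-stable for a population with support $S_3$.
Lemma~\ref{lem:isolated}(ii) at $\theta_2$, together with (a), shows that $\xi_1$ is tight at $p_2$.
Then (b), (c) and (d) are conditions (U1), (U2) and (U3) with $g=2$, $b=3$, $\zeta_0=\xi_1$ and, in (U3), $q=p_4$.
This contradicts Lemma~\ref{lem:undercut}.
Hence
\begin{equation}
\label{eq:cut}
\St(P)\cap\mathcal N_4=\emptyset\qquad\text{whenever $P$ has support }S_3 .
\end{equation}

\step{Step 3 ($\mathcal M_4\subseteq\mathcal N_4$).}
Let $G\in\mathcal M_4$ and $X=\xi(S_0)\cup\{0\}$.
For $\zeta\in X$ and $j\ge2$, test~1 and Lemma~\ref{lem:four}(ii) give
\begin{equation}
\label{eq:shield}
\mu_j\cdot(\xi_1-\zeta)=\mu_1\cdot(\xi_1-\zeta)+(\mu_j-\mu_1)\cdot(x_1-\zeta)>0 .
\end{equation}
Test~2 therefore reads $\mu_2\cdot\xi_2=\mu_2\cdot\xi_1$.
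Hence, for all $q\in\Delta$,
\begin{equation}
\label{eq:first}
q\cdot c=(q-\mu_2)\cdot(x_2-x_1).
\end{equation}
This is negative on $C\cup\{\mu_1\}$ by Lemma~\ref{lem:four}(i), and positive at $\mu_3$ by Lemma~\ref{lem:four}(iii).
So (b) holds.

By (b) and \eqref{eq:shield}, test~3 reads $\mu_3\cdot\xi_3=\mu_3\cdot\xi_2$, and this exceeds $\mu_3\cdot\zeta$ for all $\zeta\in X\cup\{\xi_1\}$.
That is the second half of (c).
It also gives, for all $q\in\Delta$,
\begin{equation}
\label{eq:second}
q\cdot(\xi_3-\xi_2)=(q-\mu_3)\cdot(x_3-x_2).
\end{equation}
This is negative on $C\cup\{\mu_1,\mu_2\}$ by Lemma~\ref{lem:four}(i).
Since $\xi_2$ is offered, the first half of (c) follows.
The case $q=\mu_2$, together with \eqref{eq:shield}, gives (a).

By \eqref{eq:first}, \eqref{eq:second} and Lemma~\ref{lem:four}(iv), both $\mu_4\cdot(\xi_2-\xi_1)$ and $\mu_4\cdot(\xi_3-\xi_1)$ are negative.
With \eqref{eq:shield}, test~4 then reads $\mu_4\cdot\xi_4=\mu_4\cdot\xi_1$.
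The left side of (d) is therefore
$$
\mu_4\cdot(\xi_3-\xi_2)=(\mu_4-\mu_3)\cdot(x_3-x_2),
$$
and (d) follows from Lemma~\ref{lem:four}(iv).

\step{Step 4 (choosing the masses).}
Define open sets backward by
$$
\mathcal N_{j-1}=\mathcal O_j\cap(\mathcal N_j\cup\mathcal F_j),\qquad j=4,3,2,1 .
$$
A market in $\mathcal M_{j-1}$ lies in $\mathcal O_j$, and it either fails test $j$ or lies in $\mathcal M_j$.
Starting from Step~3, we obtain $\mathcal M_j\subseteq\mathcal N_j$ for all $j$.
In particular $\St(P_0)\subseteq\mathcal N_0$.

Now choose the masses forward, writing $P_j=P_0+\sum_{i\le j}m_i\delta_{\theta_i}$.
Suppose $\St(P_{j-1})\subseteq\mathcal N_{j-1}$ for some $j\le3$.
By Lemma~\ref{lem:limits}(iii), a sufficiently small $m_j\in(0,\varepsilon)$ gives $\St(P_j)\subseteq\mathcal N_{j-1}$.
Then \eqref{eq:pass} gives $\St(P_j)\subseteq\mathcal N_j$.

After three rounds, $\St(P_3)\subseteq\mathcal N_3$.
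By \eqref{eq:cut}, $\St(P_3)$ lies in the open set $\mathcal O_4\cap\mathcal F_4$.
By Lemma~\ref{lem:limits}(iii), so does $\St(P_4)$ for sufficiently small $m_4\in(0,\varepsilon)$.
But \eqref{eq:pass} says that $\St(P_4)$ does not meet this set.
Hence $\St(P_4)=\emptyset$.

\step{Step 5 (robustness and genericity).}
If (ii) failed, there would be $P_k\to P$ and markets $G_k$ satisfying the hypotheses of Lemma~\ref{lem:limits}(iii) with $\delta_k=1/k$.
Then $P$ would not be unstable.
Part (ii) implies that the unstable populations form an open set.

Conditioning on a large ball approximates any population, in both the Wasserstein-$1$ and the total variation distance, by one with compact support.
Part (i) approximates the latter in both distances by unstable populations, because the four types do not depend on $\varepsilon$.
This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
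\label{app:random}
\begin{proof}
\emph{Step 1 (Poisson entry).}
Let $u_1,u_2,\dots$ be dense in $\U$.
Fix $N$ and a posting cost $\kappa=1/N$.
For $\lambda\in\R_+^N$, let $G_\lambda=\sum_{r\le N}Z_ru_r$, where the $Z_r$ are independent Poisson variables with means $\lambda_r$.
Put $f_r(\lambda)=\E\,\Pi(u_r\mid G_\lambda,P)$.
The integrand is bounded, so $f_r$ is continuous.

Each realization $G$ is smooth, so $\xi_G(\theta)=\sum_rZ_r\,\eta_{u_r}(p_G(\theta))$.
The Poisson identity $\E[Z_rF(Z)]=\lambda_r\E[F(Z+e_r)]$ then gives
\begin{equation}
\label{eq:poisson}
\E\,\Pi(G_\lambda,P)=\lambda\cdot f(\lambda).
\end{equation}

\step{Step 2 (free entry).}
Choose $M>\bar\Pi(P)/\kappa$ and let $K=\{\lambda\ge0:\sum_r\lambda_r\le M\}$.
Apply Brouwer's theorem to the map that sends $\lambda$ to the projection of $\lambda+f(\lambda)-\kappa\one$ onto $K$.
A fixed point $\lambda^*$ maximizes $\lambda\mapsto\lambda\cdot(f(\lambda^*)-\kappa\one)$ on $K$.

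Suppose some $f_r(\lambda^*)>\kappa$.
Then the maximum is positive, so $\sum_r\lambda_r^*=M$ and $\lambda^*\cdot f(\lambda^*)>\kappa M>\bar\Pi(P)$.
This contradicts \eqref{eq:poisson} and Lemma~\ref{lem:limits}(ii).
Hence $f_r(\lambda^*)\le1/N$ for all $r\le N$.
Comparing $\lambda^*$ with $\lambda=0$ and using \eqref{eq:poisson} gives $\E\,\Pi(G_{\lambda^*},P)\ge0$.

\step{Step 3 (vanishing posting cost).}
Lemma~\ref{lem:limits}(ii) now gives $\E\min G_{\lambda^*}\le\bar\Pi(P)$ for every $N$.
By Markov's inequality and Lemma~\ref{lem:limits}(i), the laws of these random markets are tight.
Let $G$ have the law of a subsequential weak limit as $N\to\infty$.

The function $\Pi(\cdot,P)$ is upper semicontinuous and bounded above, so $\E_G\Pi(G,P)\ge0$.
Each $\Pi(u_r\mid\cdot,P)$ is bounded and continuous, so $\E_G\Pi(u_r\mid G,P)\le0$.
Density and bounded convergence extend this to all $u\in\U$.
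This proves (i).

\step{Step 4 (prices must be random).}
Take an entry-stable random market, which is almost surely regular.
Suppose $p_G(\theta)$ is almost surely constant for every $\theta$.
By continuity and separability, there is a set of regular realizations of probability one on which the whole function $p_G$ is the same.
By Lemma~\ref{lem:exec}(ii), $p_G$ determines $p_{G+u}$ for every $u$.
So each $\Pi(u\mid G,P)$ is constant on this set, and hence nonpositive.
Some realization in the set has $\Pi(G,P)\ge0$, and that realization belongs to $\St(P)$.

If $P$ is unstable, it follows that $p_G(\theta)$ has positive total variance for some $\theta$.
The variance is continuous in $\theta$, so it is positive on a nonempty open set.
This set has positive mass because $P$ has full support.
This proves (ii).
\end{proof}

\end{document}
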